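# Cutoff for the Global-Move Markov Chain of a Hard-Core Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-particle global-move Metropolis chain for $n$ indistinguishable hard balls on a $d$-dimensional torus is examined, with $d$ and the density $\rho$ fixed and $n\to\infty$. Kannan, Mahoney and Montenegro bounded its mixing time by $O(n\log n)$ for $\rho<2^{-(d+1)}$. We prove that the worst-case mixing time, with holding probability $1/2$, is $2n\log n/p_n+O(n(\log\log n)^2)$, where $p_n$ is the equilibrium acceptance probability. In particular, the chain has cutoff. This holds (i) in every dimension for an explicit range of densities strictly containing theirs, including $\rho\le .197$ for disks, and (ii) in all sufficiently high dimensions for $\rho\le c_0d\,2^{-d}$, where $c_0>0$ is an absolute constant.

## 1 Introduction

The hard-core model places $n$ nonoverlapping balls uniformly at random in a box. It was the first system to be simulated by the Metropolis algorithm.[19] In the single-particle global-move chain, a random ball is offered a uniformly random new position, and the move is accepted if it creates no overlap.

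Kannan, Mahoney and Montenegro used path coupling to show that on a torus this chain mixes in $O(n\log n)$ steps when the density satisfies $\rho<2^{-(d+1)}$, and in $O(n^2\log n)$ steps at equality.[14] Hayes and Moore raised the bound for disks from $.125$ to $.154$.[11] Spectral gaps for related dynamics at low density were obtained in [4]. A different algorithm samples the model in polynomial time up to density $(1-o(1))2^{-d}$ in high dimension.[17]

More is known when the number of particles may fluctuate.[12,16,20] In that setting Göbel, Jenssen, Michelen, Pappik, Perkins and Schiller recently proved optimal-order mixing of a block dynamics up to expected density of order $d2^{-d}$.[10]

All of these results bound a running time at best up to a constant factor. Here we determine the constant for the original chain. The chain cannot be mixed until every particle has moved, and we show that to leading order it is mixed as soon as this has happened. Figure 1 compares the results.

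| | $d=1$ | $d=2$ | $d=3$ | large $d$ | Mixing time |
|---|---|---|---|---|---|
| [14], [11] | $.25$ | $.154$ | $.0625$ | $2^{-(d+1)}$ | $O(n\log n)$ |
| Theorem 2 | $.348$ | $.197$ | $.106$ | $c_0d\,2^{-d}$ | $(2+o(1))\,n\log n/p_n$ |

**Fig. 1.** Densities below which each statement holds for the global-move chain on a torus.

Lubetzky and Sly proved cutoff for the Ising model by reducing its dynamics to independent blocks,[18] and we borrow this plan. The main difficulty is that a global move is not local: each insertion is tied to a distant deletion, and the rate at which a particle leaves depends on the whole configuration.

After background in Section 2, we state the theorem in Section 3 and reduce it to a condition on uncovered volume. Section 4 verifies the condition in high dimension. Section 5 proves inequalities at equilibrium, and Section 6 applies them to a local birth and death process. In Section 7 we compare the chain with that process, and in Section 8 we finish the proof. Section 9 discusses limitations.

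## 2 Background and Preliminaries

### 2.1 Background on the Hard Core Model

The particles have radius $r^*$. We choose units in which the ball $B(x)$ of radius $2r^*$ about $x$ has volume one. The cubic torus $\mathbb T$ then has volume $V=n/\alpha$, where $\alpha=2^d\rho$.

A *configuration* $X$ is a set of centers at mutual distances greater than $2r^*$. Let $N(X)$ be its size, $F(X)=\mathbb T\setminus\bigcup_{x\in X}B(x)$ its *free region*, and $\phi(X)=|F(X)|/V$. Particles are indistinguishable, so when we label them all functions are symmetric. The uniform distribution on configurations of size $n$ is $\pi$.

The chain $\mathcal M$ holds with probability $1/2$ and otherwise attempts a global move. In state $X$, an attempt by any given particle succeeds with probability between $\phi(X)$ and $\phi(X)+1/V$. Let $p_n$ be the probability that an attempt succeeds when $X$ has law $\pi$.

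For $D\subseteq\mathbb T$, let $Z_j$ be the volume of the labeled $j$-particle configurations in $D$. The *grand canonical* measure $\mu_D$ with activity $\lambda$ weights configurations in $D$ by $\lambda^N$, with normalization $Z(D)=\sum_j\lambda^jZ_j/j!$. It satisfies

$$\mu_D\Big(\sum_{x\in X}h(X-x,x)\Big)=\lambda\,\mu_D\Big(\int_{F(X)\cap D}h(X,x)\,dx\Big).\tag{1}$$

Two geometric quantities enter our bounds. The first is $\omega_d(\beta)$, the infimum of the uncovered fraction over all cubically periodic arrangements of unit-volume balls with at most $\beta$ centers per unit volume. These balls may overlap or coincide. Clearly $\omega_d(\beta)\ge1-\beta$.

The second is $\delta_d$, where $-\delta_d$ is the minimum of the Fourier transform of the indicator of $B(0)$. If $Kf(x)=\int_{B(x)}f$, then

$$\langle f,Kf\rangle\ge-\delta_d\|f\|_2^2.\tag{2}$$

After rescaling, the transform is $\Gamma(d/2+1)(2/t)^{d/2}J_{d/2}(t)$. Thus $\delta_1<.2173$, $\delta_2<.1323$ and $\delta_3<.0862$. Also $\delta_d\le\delta_1$, since a one-dimensional marginal of the ball is a mixture of centered uniform distributions. Finally, $J_{d/2}$ is positive on $(0,d/2]$ and bounded by one in absolute value, so $\delta_d=O(\sqrt d\,(2/e)^{d/2})$.

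### 2.2 Background on Rapid Mixing

Let $\tau(\epsilon)$ be the least number of steps after which $\mathcal M$ is within variation distance $\epsilon$ of $\pi$ from every start. The chain has *cutoff* if $\tau(\epsilon)/\tau(1-\epsilon)\to1$ for every $\epsilon\in(0,1)$. We mostly work with the continuous-time chain $X_t$, in which each particle attempts moves at rate one.

We write $H(\nu|\pi)$ for relative entropy and $\operatorname{Ent}u=\pi(u\log u)-\pi(u)\log\pi(u)$. Let $E_i$ be expectation over particle $i$ given the others, and put

$$\mathcal J(u)=\sum_i\pi\big(\Psi(u,E_iu)\big),\qquad \Psi(s,t)=s\log(s/t)-s+t\ge0.$$

Under any probability measure, the entropy of $u$ is the minimum over constants $t$ of the mean of $\Psi(u,t)$. We write $\|f\|_L$ for the largest change in $f$ caused by inserting or deleting one particle.

Constants $c,C>0$ may depend on $d$ and $\rho$, except in Section 4, where they are absolute. Put $\sigma=(\log\log n)^2$. The letter $\ell$ denotes $e^{C\sigma}$, where $C$ may change from line to line. Thus $\ell=n^{o(1)}$, and $\ell$ absorbs powers of $\log n$. A quantity is $O(n^{-\infty})$ if it is eventually smaller than every power of $1/n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-\infty})$. All estimates are uniform in the starting state.

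Besides standard martingale and entropy inequalities, we use the following theorem.

**Theorem 1 (Royen [23]).** *The standard Gaussian measure of a finite intersection of origin-symmetric convex sets is at least the product of their measures.*

## 3 Single Particle Global Moves

In this section we state the main theorem and reduce it to two others.

**Theorem 2.** *There are absolute constants $c_0>0$ and $d_0$ for which the following holds. Fix $d\ge1$ and $\rho>0$ such that either*

$$\text{(i)}\ \ \rho<\frac{2^{-d}}{1+2\delta_d},\qquad\text{or}\qquad\text{(ii)}\ \ d\ge d_0\ \text{ and }\ \rho\le c_0d\,2^{-d}.$$

*Let $\mathcal M$ be the global-move chain on $n$ indistinguishable particles at density $\rho$ with toroidal boundary conditions. Then for every fixed $\epsilon\in(0,1)$, as $n\to\infty$,*

$$\tau(\epsilon)=\frac{2n\log n}{p_n}+O\big(n(\log\log n)^2\big),\tag{3}$$

*and $p_n$ is bounded away from zero.*

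**Theorem 3.** *The conclusion of Theorem 2 holds whenever $\omega_d(\beta)>2\delta_d\beta$ for some $\beta>2^d\rho$.*

**Theorem 4.** *There is an absolute constant $c_1>0$ such that $\omega_d(c_1d)\ge e^{-d/10}$ for all large $d$.*

*Proof of Theorem 2.* In case (i), choose $\alpha<\beta<1/(1+2\delta_d)$ and use $\omega_d(\beta)\ge1-\beta$. In case (ii), take $c_0=c_1/2$ and $\beta=c_1d$, and note that $\frac12\log(e/2)>.15$. In both cases Theorem 3 applies. ∎

Condition (i) gives the low-dimensional entries of Figure 1. Since $\delta_d<1/2$, it covers the whole range $\rho\le2^{-(d+1)}$ of [14], including the endpoint.

## 4 The Uncovered Volume in High Dimensions

In this section we prove Theorem 4. Up to the constant, it is a quantitative form of the covering bound of Coxeter, Few and Rogers.[7] We steer a Gaussian walk to an uncovered point, using symmetric slabs as in the partial coloring method of discrepancy theory.[9]

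*Proof of Theorem 4.* Put $\beta=c_1d$ and rescale the balls to radius one. For each center $x$ let $w_x(z)=\frac d2(|z-x|^2-1)$. If $z$ is uniform in a period cube, the expected number of centers with $w_x(z)\le s$ is at most $\beta e^s$.

Let $M=\lceil\log4\beta\rceil$. Take $z_M$ uniform, and put $z_{m-1}=z_m+4g_m/d$ with independent standard Gaussian vectors $g_m$. Then $z_0$ is uniform modulo the period, and

$$w_x(z_{m-1})=w_x(z_m)+4\langle g_m,z_m-x\rangle+8|g_m|^2/d.$$

We only count walks with all $|g_m|\le2\sqrt d$. We may therefore discard centers farther than $1+8M/\sqrt d$ from $z_M$. The others satisfy $|z_m-x|^2\le v:=(1+16M/\sqrt d)^2$ throughout.

Let $\xi_m$ be normal with mean $8-2^{-m/4}$ and variance $16v$. Define convex nonincreasing functions by

$$h_0(s)=(1-s)_+,\qquad h_m(s)=\mathbf E\,h_{m-1}(s+\xi_m)+2^m(1-m-s)_+.$$

We have $\int e^s(1-m-s)_+ds=e^{1-m}$ and $\mathbf Ee^{-\xi_m}=\exp(8(v-1)+2^{-m/4})$. Since $M(v-1)\to0$, it follows that $\int e^sh_M(s)\,ds\le C_0$ for an absolute constant $C_0$. Call $z_m$ *good* if every $w_x(z_m)>-m$ and

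$$\sum_xh_m(w_x(z_m))\le b_m:=4C_0\beta(1+1/M)^{M-m}.$$

By Markov's inequality, $z_M$ is good with probability at least $1/2$. A good $z_0$ is uncovered.

Suppose that $z_m$ is good. Put

$$w'_x(g)=w_x(z_m)+4\langle g,z_m-x\rangle+8-2^{-m/4},\qquad\Phi(g)=\sum_xh_{m-1}(w_x'(g)).$$

The function $\Phi$ is convex, and convexity of $h_{m-1}$ gives $\mathbf E\Phi\le b_m$. Hence the symmetric convex set $\{g:\Phi(g)+\Phi(-g)\le2b_{m-1}\}$ has measure at least $1/(M+1)$.

The slab $\{g:w'_x(\pm g)>1-m\}$ has measure $1-2q_x$, where $q_x=\Pr[w'_x\le1-m]$. For large $d$ we have $q_x\le.1$, because $w'_x(0)>7-m$. Moreover $\sum_xq_x\le2^{1-m}\mathbf E\Phi$. By Theorem 1, the intersection of all these sets has measure at least

$$\gamma_m=\exp(-C2^{-m}\beta)/(M+1).$$

The condition $8-2^{-m/4}\le8|g|^2/d\le32$ fails with probability at most $2\exp(-2^{-m/2}d/256)$. This is below $\gamma_m/2$ if $c_1$ is small and $d$ is large, since $2^{-m/2}d\ge\sqrt d$. If $g$ lies in the intersection and satisfies the condition, then one of $\pm g$ makes $z_{m-1}$ good. The step therefore succeeds with probability at least $\gamma_m/4$.

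Thus $z_0$ is uncovered with probability at least $\frac12(4M+4)^{-M}e^{-C\beta}$. For small $c_1$ and large $d$ this exceeds $e^{-d/10}$. ∎

## 5 Inequalities at Equilibrium

The rest of the paper proves Theorem 3. Write $\omega=\omega_d(\beta)$, $\delta=\delta_d$ and $\Lambda=\beta/\omega$, so that $\Lambda\delta<1/2$.

A *system* consists of $k$ particles in a measurable set $D\subseteq\mathbb T$ carrying a measure $w\,dx$ with $0<w\le1$. We may adjoin to $D$ a *reservoir*, a space of finite measure whose points conflict with nothing. Inequality (2) remains valid for such measures. In Lemmas 1–3, $\pi$ denotes the normalized product measure conditioned on having no conflicts.

The system has *room $W$* if fewer than $k$ particles always leave a free set of measure at least $W$. Fixing some particles gives a smaller system with the same room.

The first lemma is an instance of the trickle-down theorem.[21,2] We follow the proof in [5].

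**Lemma 1.** *If a system has room $W>\max(2,k\delta)$, then*

$$(1-k\delta/W)\operatorname{Var}f\le\sum_i\|f-E_if\|^2,\qquad \operatorname{Cov}(g(x_1),g(x_2))\le\frac{2\delta}{W-k\delta}\operatorname{Var}g(x_1).$$

*Proof.* Fix all but two particles $x,y$. If $g$ has integral zero over the remaining free set, the integral of $g(x)g(y)$ over compatible pairs is $-\langle g,Kg\rangle$. Each $x$ is compatible with a set of measure at least $W$, so (2) gives $\mathbf Eg(x)g(y)\le(\delta/W)\mathbf Eg(x)^2$. Hence $\operatorname{Cov}(g(x),g(y))\le(\delta/W)\operatorname{Var}g(x)$ for every $g$.

For symmetric $f(x,y)$ of mean zero, take $g=\mathbf E[f|x]$. Cauchy–Schwarz applied to $2\|g\|^2=\langle f,g(x)+g(y)\rangle$ gives $2\|g\|^2\le(1+\delta/W)\|f\|^2$. Thus, with $P_i=I-E_i$, the operator $P_i+P_j$ has gap at least $1-\delta/W$ on symmetric functions of the two particles. Expanding its square gives

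$$2\langle P_if,P_jf\rangle\ge-(\delta/W)(\|P_if\|^2+\|P_jf\|^2).$$

Summing over pairs yields $(\sum P_i)^2\ge(1-k\delta/W)\sum P_i$.

It remains to see that the kernel of $\sum P_i$ consists of constants. By induction on $k$, a function in the kernel equals $g(x_1)$, and by symmetry it also equals $g(x_2)$. Any two points have a common compatible set of positive measure, so $g$ is constant. This proves the first inequality. The second follows by taking $f=\sum g(x_i)$. ∎

Let $\lambda\le\Lambda$, adjoin to $D$ a reservoir of measure $W=k/\lambda$, and let $k\to\infty$. Since $D$ holds boundedly many particles, their law has a density with respect to $\mu_D$ that tends uniformly to one. Lemma 1 becomes the inequality of Kondratiev, Kuna and Ohlerich,[16]

$$(1-\lambda\delta)\operatorname{Var}_{\mu_D}f\le\mathcal E_D(f):=\lambda\,\mu_D\Big(\int_{F(X)\cap D}(f(X+x)-f(X))^2dx\Big).\tag{4}$$

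The next lemma uses the comparison of up and down operators from [15].

**Lemma 2.** *Let $\lambda\le\Lambda$ and let $u\in L^2(\mu_D)$ be a probability density. Let $S$ retain each particle independently with probability $\theta$. Then*

$$\log\|u\|^2\le\log\|\mathbf E[u|S]\|^2+C\log(1/\theta)\,\mathcal E_D(u)/\|u\|^2.$$

*Proof.* In the system with a reservoir, let $u_j=\mathbf E[u|x_1,\dots,x_j]$ and $r_j=1-\|u_{j-1}\|^2/\|u_j\|^2$. Let $G$ be the average of $u_j$ over the $j$-element subsets of $\{x_1,\dots,x_{j+1}\}$. Expand $\|G\|^2$ and apply the covariance bound of Lemma 1 with $j-1$ particles fixed. Its constant is at most $2/k$, so

$$\|G\|^2\le\|u_j\|^2\Big(1-\frac j{j+1}(1-2/k)r_j\Big).$$

Since $\|u_j\|^2=\langle G,u_{j+1}\rangle$, Cauchy–Schwarz gives $(j+1)r_{j+1}\ge(1-2/k)jr_j$. Thus $r_j\le Ckr_k/j$. Sum $-\log(1-r_j)$ over $j>\theta k$ and let $k\to\infty$. Then $kr_k\to\mathcal E_D(u)/\|u\|^2$ and $\|u_{\lfloor\theta k\rfloor}\|\to\|\mathbf E[u|S]\|$. ∎

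We also need an entropy version of Lemma 1. Its proof combines a Bochner argument at low density, in the spirit of [8], with entropic independence.[3,6]

**Lemma 3.** *Consider a system with $w=1$, no reservoir, sufficiently large room $W$, and $k\le\Lambda W$. Then $\operatorname{Ent}u\le C\mathcal J(u)$.*

*Proof.* We may assume that $u$ is bounded above and away from zero.

First suppose that $k\le\theta W$ for a small constant $\theta$. Let $u$ evolve by $u'=-\sum P_iu$. Then $(\operatorname{Ent}u)'=-\sum I_i$, where

$$I_i=\langle P_iu,\log u\rangle\ge\pi(\Psi(u,E_iu))\ge\|P_i\sqrt u\|^2.\tag{5}$$

Also $\mathcal J'=-\sum_iI_i+\sum_{i\ne j}\langle E_ju-u,\log(u/E_iu)\rangle$.

To bound a cross term, fix all particles but $x=x_i$ and $y=x_j$, and let $F$ be the free set left for these two. Write $E_ju=g(x)$ and $E_iu=g(y)$. Let $\bar g$ be the Lebesgue average of $g$ on $F$, and put $\zeta=g-\bar g$ and $R=\bar gu/(g(x)g(y))$. Functions of $x$ are orthogonal to $g(x)-u$, so the cross term equals

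$$\mathbf E[(g(x)-u)\log R]\le\mathbf E[g(x)(R-1)+u(1/R-1)]=\frac{\mathbf E\zeta(x)\zeta(y)}{\bar g}\le\frac{2\langle\zeta_+,K\zeta_-\rangle}{\bar g\,|F|W}.$$

Separating the cases $g(x)\le4\bar g$ and $g(x)>4\bar g$ shows that

$$\zeta_+(x)\zeta_-(y)/\bar g\le C\big(\sqrt{g(x)}-\sqrt{\bar g}\big)^2+C\big(\sqrt{g(y)}-\sqrt{\bar g}\big)^2.$$

The average of $(\sqrt g-\sqrt{\bar g})^2$ on $F$ is at most twice the variance of $\sqrt g$ under the uniform law, and the marginal of $x$ is within a factor two of that law. Hence the cross term is at most $(C/W)\operatorname{Var}\sqrt g\le(C/W)\operatorname{Var}\sqrt u$. By Lemma 1 and (5), its average over the fixed particles is at most $C(I_i+I_j)/W$. For small $\theta$ we obtain $\mathcal J'\le\frac12(\operatorname{Ent}u)'$. Integration over all time gives $\operatorname{Ent}u\le2\mathcal J(u)$.

Next, for any $k\le\Lambda W$ and any symmetric law $\nu$, we show that the one-particle marginals satisfy

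$$kH(\nu_1|\pi_1)\le CH(\nu|\pi).\tag{6}$$

Given any set of other particles, a particle has density at most $1/\max(W,|D|-k)\le C/|D|$. Exposing the particles in turn gives

$$\Pr[\text{a given point of }D\text{ is free}]\ge(1-1/W)^k\ge c.\tag{7}$$

Applied to $k-1$ particles, this shows that $\pi_1$ has density at least $c/|D|$. So every $j$-particle marginal is at most $C^j\pi_1^{\otimes j}$.

Let $h=d\nu_1/d\pi_1$, $g=\min(h-1,1)$ and $s=\pi_1((h-1)g)\ge\pi_1(g^2)$. For $0\le t\le1/8$, Lemma 1 with weight $w=e^{t(g-1)}$ bounds the tilted variance of $\sum g(x_i)$ by $Cks$. Therefore $\log\pi(e^{t\sum g})\le tk\pi_1(g)+Ct^2ks$. The variational formula for entropy, with $t$ small, gives $H(\nu|\pi)\ge cks$.

For $f=\log_+(h/2)$, the marginal bound gives $\log\pi(e^{\sum f})\le Ck\pi_1(e^f-1)\le Cks$. Hence $H(\nu|\pi)\ge k\pi_1(hf)-Cks$. Since $\Psi(h,1)\le hf+C(h-1)g$, inequality (6) follows.

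Finally, let $H_j$ be the mean entropy of $u$ conditional on $j$ particles. By (6), $H_j-H_{j+1}\le CH_j/(k-j)$. Iterating until $k-j\le\theta W$ loses only a constant factor, and then the first part applies. ∎

**Lemma 4.** *Let $\lambda\le\Lambda$, $s\ge C\sqrt n$, $|k-\mu_D(N)|\le s$ and $k\ge10s$. If $D$ has room $W\ge2$ for $k+5s$ particles, then*

$$\mu_D(N=k)\ge cn^{-1}\exp\big(-Cs^2(1/W+1/k)\big).$$

*Proof.* Put $q(j)=\log\mu_D(N=j)\le0$. By (4) and Chebyshev's inequality, some $j_0$ within $2s$ of $k$ has $e^{q(j_0)}\ge c/\sqrt n$.

Let $|j-k|\le4s$, and let $m=Z_j/Z_{j-1}\ge W$ be the mean free volume left by $j-1$ particles. Jensen's inequality gives $Z_{j+1}/Z_{j-1}\ge m(m-1)$. So the second difference of $q$ at $j$ is at least $-C(1/W+1/k)$. It follows that $q(k)+q(2j_0-k)\ge2q(j_0)-Cs^2(1/W+1/k)$. ∎

We now fix $\lambda$ so that $\mu=\mu_{\mathbb T}$ has $\mu(N)=n$. For large $n$ this $\lambda$ is at most $\Lambda$. Otherwise, at activity $\Lambda$ the mean of $N$ would be at most $\alpha V$, and (4) would give $N\le\beta V$ with probability $1-o(1)$. By (1), the mean would then be at least $(\Lambda\omega-o(1))V>n$, a contradiction.

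A Poincaré inequality implies exponential concentration,[1] and Lemma 4 gives $\mu(N=n)\ge c/n$. Thus, if $\|f\|_L\le1$,

$$\mu\big(e^{c|f-\mu f|/\sqrt n}\big)\le C,\qquad|\pi f-\mu f|\le C\sqrt n\log n.\tag{8}$$

Put

$$p=\alpha/\lambda=\mu(\phi),\qquad a=p/2,\qquad b=p(1-\Lambda\delta),\qquad T=4\log n/p.$$

Then $p\ge c$, $b-a\ge c$ and $p_n=p+O(n^{-1/2}\log n)$.

## 6 Birth and Death Moves

In this section we study a local process. *Proposals* arrive in $D$ as a Poisson process of rate $\alpha$ per unit volume, and each becomes a particle if it lands in the free region. Each particle dies independently at rate $p+v_t$, where $v$ is deterministic and $|v_t|\le e^{-\sigma}$.

When $v=0$, the process is reversible for $\mu_D$, with Dirichlet form $p\mathcal E_D$ and gap at least $b$. In general the generator has the additional term $v_t\mathcal D$, where $\mathcal Df(X)=\sum_{x\in X}(f(X-x)-f(X))$.

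**Lemma 5.** *There is a constant $C_1$ with the following property. Let $D$ lie in a cube of side $\log^6n$, and let $C_1\sigma\le t\le T$. Let $\mathcal O$ be the event that all initial particles die by time $t-C_1\sigma$. Then $\Pr[\mathcal O^c]\le\ell e^{-at}$, and the law at time $t$, restricted to $\mathcal O$, has a density $u$ with*

$$\|u-\Pr[\mathcal O]\|_{L^2(\mu_D)}\le\ell\Big(e^{-at}+\int_0^te^{-a(t-r)}|v_r|\,dr\Big).$$

*Proof.* Condition on the death times of the initial particles, and let $s$ be the last of them. After time $s$ the configuration is a subset of the proposals. Its $\theta$-thinning $S$ therefore has density at most $(\theta\alpha T)^j$ on $j$-point sets. Under $\mu_D$ that density is at least $(\theta\lambda)^je^{-\lambda j-\theta\lambda|D|}$. Consequently the conditional law has a density $u_t$ satisfying

$$\|\mathbf E[u_t|S]\|^2\le\exp(C\theta T^2|D|).\tag{9}$$

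Put $\psi=\log\|u_t\|^2$. Taking $\theta=1$ shows that $\psi\le\log^Cn$. By (1), $\mathcal D$ has norm at most $\log^Cn$ on $L^2(\mu_D)$, so $\psi'\le1-2p\mathcal E_D(u_t)/\|u_t\|^2$. Lemma 2 and (9), with $\theta=\log^{-6d-2}n$, give

$$\psi'\le C-c\psi/\log\log n.$$

Hence $\|u_t\|\le\ell$ for $t\ge s+C_1\sigma$. From then on, $\frac d{dt}\|u_t-1\|\le-b\|u_t-1\|+\ell|v_t|$. Integrate this and average over the death times. Both claims follow from $\mathbf Ee^{as}\le\ell$. ∎

To pass to the torus we use finite speed of propagation, as in [13]. A *path* is a time-ordered sequence of proposals with consecutive distances at most $4r^*$. The expected number of paths of length $m$ before time $T$ is at most $V(CT)^m/m!$. So for every fixed $c>0$, w.o.p. there is no path of length $c\log^2n$. Discrepancies spread only along paths. Thus, w.o.p., restricting the process to a cube changes nothing at distance of order $\log^2n$ inside its boundary.

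Divide the torus into equal cubic *cells* of side $R\asymp\log^5n$. Remove from each a margin of width $g\asymp\log^2n$, with $R/g$ an integer. Let $U_j$ be the remaining *cores* and $U$ their union. The margins occupy a fraction $\gamma\asymp\log^{-3}n$ of the torus. Let $\mu_j$ be the marginal on $U_j$ of the grand canonical measure of the $j$th cell, and let $\mu^U$ be the marginal of $\mu$ on $U$.

**Lemma 6.** *For large $n$, $\bigotimes_j\mu_j\le2\mu^U$.*

*Proof.* Run the process with $v=0$ for time $T$ from stationarity. Lemma 5 and the path bound show that $\mu_D(z\text{ is free})$ is determined, up to an error $\ell n^{-2}$, by the part of $D$ within distance $g/2$ of $z$.

The density of $\mu^U$ at $\xi$ is $\lambda^{|\xi|}Z(\mathbb T\setminus A)/Z(\mathbb T)$, where $A=U\cup\bigcup_{x\in\xi}B(x)$. Let $A_z$ be the part of $A$ whose first coordinate is smaller than that of $z$. Removing $A$ in this order and differentiating gives

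$$\log\frac{Z(\mathbb T)}{Z(\mathbb T\setminus A)}=\lambda\int_A\mu_{\mathbb T\setminus A_z}(z\text{ is free})\,dz.$$

The same formula holds in each cell. The logarithms of the two densities therefore differ by at most $\ell n^{-2}V=o(1)$. ∎

## 7 Comparing Global Moves with Birth and Death Moves

In the global-move chain a particle leaves at rate approximately $\phi(X_t)$. In this section we show that this rate is nearly deterministic, and then that insertions may be separated from deletions.

### 7.1 The Acceptance Rate

**Lemma 7.** *If $\|f\|_L\le1$ and $q\ge2$, then from any starting state*

$$|\mathbf Ef(X_t)-\mu f|\le Cne^{-ct}+C\sqrt n\log n,\qquad\|f(X_t)-\mathbf Ef(X_t)\|_q\le Cqe^{Ct}\sqrt n.$$

*Proof.* Let $S_m$ be the set of particles still unmoved after $m$ attempts. Then $\mathbf E|S_m|\le n(1-\omega/n)^m$. Let $\pi_S$ be the uniform law of $k=n-|S|$ particles in $F(S)$, and let $Z_S$ be the corresponding labeled volume. This system has room $\omega V$. By (7), $Z_{S-x}\le CVZ_S$ for $x\in S$.

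Let $h_m$ be the mean entropy of the law of the moved particles given $S_m$, relative to $\pi_{S_m}$. An attempt by a moved particle $i$ is a mixture of $E_i$, with weight $\omega$, and another kernel preserving $\pi_S$. By Lemma 3, an attempt by a random moved particle contracts entropy by a factor $1-c/k$.

An attempt by $x\in S$ sends $\pi_S$ to a measure bounded by $\pi_S$ on rejection and by $C\pi_{S-x}$ on acceptance. By data processing, it increases the mean conditional entropy by at most $C$. Thus

$$h_{m+1}\le(1-c/n)h_m+C\,\mathbf E|S_m|/n,$$

and $h_m\le Cne^{-cm/n}$.

Now delete $S_m$ and insert the same number of particles one at a time, uniformly in the free region. This changes $f$ by at most $2|S_m|$. It sends $\pi_S$ to a law bounded by $C^{|S|}\pi$, so the resulting law has entropy at most $h_m+C\mathbf E|S_m|$ relative to $\pi$.

Lemma 3 gives $\operatorname{Ent}e^{sf}\le Cns^2\pi(e^{sf})$. By Herbst's argument, $|\nu f-\pi f|\le C\sqrt{nH(\nu|\pi)}$ for every $\nu$. Averaging over the Poisson number of attempts and using (8) proves the first bound.

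For the second, couple two labeled chains by using identical attempts. With $h$ disagreements, new ones appear at rate at most $2\alpha h$. The martingale $\mathbf E[f(X_t)|X_s]$ therefore has jumps of size at most $2e^{2\alpha t}$, at rate at most $n$. Bernstein's inequality applies. ∎

From now on the chain starts at time $-t_0$, where $t_0=C_2\sigma$. Put $\eta=Ce^{-ct_0}$. Apply Lemma 7 on $[t-t_0,t]$ with $q=\log^4n$. For every $t\ge0$ this gives

$$\Pr\big[|f(X_t)-\mu f|>\eta n\|f\|_L\big]\le e^{-\log^4n}.\tag{10}$$

Let $y_t=\phi(X_t)-p$ and $\bar y_t=\mathbf Ey_t$. By (10), $\mathbf E|y_t|\le C\eta$.

**Lemma 8.** *If $C_2$ is large enough, then for $0\le t\le T$ and $q=\log^2n$,*

$$|\bar y_t|\le\min\{e^{-\sigma},\ \ell(e^{-at}+n^{-1/2})\},\qquad\|y_t-\bar y_t\|_q\le\ell n^{-1/2}.$$

*Proof.* Let $-\mathcal A$ be the birth and death generator on $\mathbb T$ with $v=0$, so that $\mathcal AN=pN-\alpha|F|$. Put

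$$f=(b-\mathcal A)(N-n)/n.$$

Then $\mu f=0$, and $f=\phi-p$ on configurations of size $n$. Let $Q_{s,t}$ be the transition operators for death rate $p+v$, where $v$ is either $0$ or $\bar y$. Put $G_{s,t}=\mathcal DQ_{s,t}f$ and $G_r=\mathcal De^{-r\mathcal A}f$.

We can write $f=n^{-1}\int f_z\,dz$, where $f_z$ is bounded and depends only on the particles in $B(z)$. By the path bound, $Q_{s,t}f=n^{-1}\int h_z\,dz+O(n^{-\infty})$, where $h_z$ is computed in a cube of side $\log^2n$ about $z$. For $v=0$, Lemma 5 bounds the oscillation of $h_z$ by $\ell e^{-a(t-s)}$. Coupling the deaths shows that passing to $v=\bar y$ changes $h_z$ by at most $\eta\log^Cn$. Hence, for some $\ell_0=e^{C\sigma}$,

$$n\|Q_{s,t}f\|_L\le\ell_0,\qquad|e^{-r\mathcal A}f|+|G_r|+n\|G_r\|_L\le\ell_0e^{-ar},\qquad|G_{s,t}-G_{t-s}|\le\ell_0\eta.\tag{11}$$

Here $\ell_0$ does not depend on $C_2$. We choose $C_2$ so that $\ell_0\eta\le e^{-2\sigma}$.

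On $h=Q_{s,t}f$, the generator of the global-move chain equals

$$\alpha\int_{F(X)}(h(X+x)-h(X))\,dx+\phi(X)\,\mathcal Dh(X)+O(\ell/n).$$

Indeed, moves landing in the mover's own ball have total rate at most $\alpha$. For the other moves, the effects of deletion and insertion add, up to $O(n^{-\infty})$, unless the two points are within distance $C\log^2n$. Such close moves have total rate at most $\ell$. Dynkin's formula and Bernstein's inequality now give

$$y_t=Q_{0,t}f(X_0)+\int_0^t(y_s-v_s)G_{s,t}(X_s)\,ds+R_t,\qquad\|R_t\|_q\le\ell n^{-1/2}.\tag{12}$$

We next compute $G(r):=\mu(G_r)$. By (1), $\mu(\mathcal Dh)=-\langle h,\mathcal AN\rangle/p$. The spectral theorem gives

$$G(r)=\frac{\langle\mathcal A(N-n),\,e^{-r\mathcal A}(\mathcal A-b)(N-n)\rangle}{np}=\int(\xi-b)e^{-\xi r}\kappa(d\xi).$$

Here $\kappa$ is supported on $[b,\infty)$ and has mass $\langle N,\mathcal AN\rangle/np=1$. Its mean is $\operatorname{Var}_\mu(\mathcal AN)/np$, which is at most $C$ by (4). Thus $G\ge0$, and Jensen's inequality gives

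$$\int_0^\infty e^{ar}G(r)\,dr=1-(b-a)\int\frac{\kappa(d\xi)}{\xi-a}\le1-c.\tag{13}$$

Take $v=0$. By (10)–(12),

$$\|y_t\|_q\le\ell(e^{-at}+n^{-1/2})+\int_0^t\big(G(r)+e^{-\sigma}e^{-ar}\big)\|y_{t-r}\|_q\,dr.$$

Divide by $e^{-at}+n^{-1/2}$ and take the supremum over $t\le T$. Since $Te^{-\sigma}\to0$, (13) proves the first claim.

Now take $v=\bar y$ and subtract expectations in (12). By Lemma 7 and (11), the term $Q_{0,t}f(X_0)$ fluctuates by at most $\ell n^{-1/2}$ in $L^q$. So $z_t=y_t-\bar y_t$ satisfies

$$\|z_t\|_q\le\ell n^{-1/2}+\int_0^t(G(r)+e^{-\sigma})\|z_{t-r}\|_q\,dr,$$

and (13) proves the second claim. ∎

### 7.2 Separating Insertions from Deletions

After time $0$ the chain can be constructed from the proposals of Section 6, each *marked* independently with probability $1/n$:

- A free proposal becomes a particle, and one of the $n$ earlier particles is deleted uniformly at random.
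- A marked proposal blocked by exactly one particle replaces that particle.
- Every other proposal is rejected.

Let $\tilde X$ start from $X_0$ and follow the same rules, with two changes: a free proposal deletes nobody, and particles die independently at rate $p+\bar y_t$.

The two path laws are mutually singular, because in $X$ every deletion coincides with an insertion. We compare them after hiding the exact deletion times. The use of exchangeability below was suggested by the entropy proof of Bregman's theorem.[22]

**Lemma 9.** *Let $1\le t'\le t''-1$ and $t''\le T$. For every event $\mathcal G$ determined by $X_0$, the proposals with their marks, and the configurations at times $t'$ and $t''$,*

$$\Pr{}_X[\mathcal G]\le e^{\ell}\Pr{}_{\tilde X}[\mathcal G]+O(n^{-\infty}).$$

*Proof.* Choose a grid in $[0,t'']$ that contains $0,t',t''$ and has gaps between $1/2$ and $1$. Keep a list of the particles that have been placed and are not known to be gone. Initially it is $X_0$.

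Just before a proposal $x$ takes effect, *inspect* the listed particles in $B(x)$. That is, reveal one at a time whether each is still present, and strike out those that are not. At each grid time, inspect the whole list. Simultaneous inspections take the most recently seen particles first, with ties broken lexicographically.

In both processes, the outcomes determine by the same rule the accepted proposals and the configurations at grid times. The list is always a configuration, so each proposal causes $O(1)$ inspections.

Condition on $X_0$ and on all proposals and marks, whose joint law is the same for both processes. Consider an inspection at time $t$ of a particle last seen, or placed, at time $s$. Put $\Delta=t-s\le1$. Given the earlier outcomes, the particle is gone in $\tilde X$ with probability

$$\tilde q=1-\exp\Big(-\int_s^t(p+\bar y_r)\,dr\Big)\asymp\Delta.$$

Let $q$ be the corresponding probability for $X$, and put $\chi^2=(q-\tilde q)^2/(\tilde q(1-\tilde q))$. Under $X$, the likelihood ratio of the outcomes divided by $\prod(1+\chi^2)$ is a martingale of mean one. By Markov's inequality, it suffices to prove that w.o.p.

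$$\sum\log(1+\chi^2)\le\ell.\tag{14}$$

An inspection with $\Delta<1/n$ requires either a proposal within time $1/n$ of a grid time, or two proposals within time $1/n$ and distance $4r^*$ of each other. W.o.p. there are at most $\ell$ such inspections, and all have $\Delta\ge e^{-\log^2n}$. Each contributes at most $\log(C/\Delta)$ to (14). We may therefore assume that $\Delta\ge1/n$.

Let $\Gamma$ be the set of particles of $X_s$ not yet inspected after time $s$. It contains the current particle, and it is determined by that particle, the history through time $s$, and the proposals. No member of $\Gamma$ blocks a proposal during $(s,t)$. Permuting the members of $\Gamma$ in the sequence of deletions therefore preserves both the probability of that sequence and all earlier outcomes. Hence $q$ is the conditional expectation of $\hat q$, the fraction of $\Gamma$ gone just before time $t$.

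Let $M$ count the free proposals after time $s$. Given the proposals, the surviving fraction of $\Gamma$ multiplied by $(1-1/n)^{-M}$ is a martingale. W.o.p. every interval of length $\Delta$ contains at most $2n\Delta+\log^2n$ proposals. In that case the martingale has increments $O(1/|\Gamma|)$ and variance $O(1/(n|\Gamma|))$ per proposal. Bernstein's inequality gives, w.o.p.,

$$|1-\hat q-(1-1/n)^M|\le\ell\big(\sqrt{\Delta/|\Gamma|}+1/|\Gamma|\big).$$

Without conditioning on the proposals, $M$ has intensity $n\phi(X_r)$. So w.o.p. $M=n\int_s^t\phi(X_r)\,dr+O(\ell\sqrt{n\Delta})$, uniformly over intervals. Lemma 8 and Markov's inequality give $\int_0^T(y_r-\bar y_r)^2dr\le\ell/n$ w.o.p. Combining these estimates and taking a union bound over the polynomially many inspections, w.o.p. all of them satisfy

$$|\hat q-\tilde q|\le\ell\big(\sqrt{\Delta/|\Gamma|}+1/|\Gamma|\big).\tag{15}$$

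We also need a lower bound on $|\Gamma|$. Among the particles of $X_s$ there are $cn$ with disjoint balls. These balls avoid all proposals in $(s,s+1]$ independently, each with probability $e^{-\alpha}$. By our ordering, only $O(1)$ of those that do can precede the current particle at time $t$, unless $s$ and $t$ are both grid times. Outside that case, $|\Gamma|\ge cn$ w.o.p.

By the maximal inequality, w.o.p. the conditional probability that any of these estimates fails stays below $n^{-2}$ throughout the inspections. Taking conditional expectations in (15) thus gives $\chi^2\le\ell/n$, unless $s$ and $t$ are both grid times. W.o.p. there are $O(nT)$ inspections in all.

If $s$ and $t$ are both grid times, then $|\Gamma|$ is known from the earlier outcomes, and (15) gives $\chi^2\le\ell/|\Gamma|$. At a given grid time, $|\Gamma|$ decreases by one with each such inspection. These terms therefore sum to $O(\ell T\log n)$, which proves (14). ∎

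## 8 The Mixing Time

In this section we finish the proof. The comparison above controls the cores of the cells. The margins are so thin that the entropy they hide is a small multiple of the rate at which entropy is lost.

*Proof of Theorem 3.* We begin with the lower bound. If $m$ particles have not moved, the next of them moves at a rate between $m\phi$ and $m(\phi+1/V)$. After a time change this is the rate-one pure death process, which dies out at time $\log n+O(1)$ in probability. Also $\mathbf E\int_0^T|y_t|\,dt=o(1)$.

So at time $(\log n-t_0-\sigma)/p$, with probability $1-o(1)$ some particle is still where it was at time $-t_0$. This event has $\pi$-measure zero. It is monotone in time, and a time interval of length $t$ corresponds to a Poisson$(2nt)$ number of steps of $\mathcal M$. This gives the lower bound in (3).

For the upper bound, put $t_1=\log n/p+\sigma$ and $t_2=t_1+C_1\sigma$. Let $\mathcal O$ be the event that all particles of $X_0$ are gone at time $t_1$. The same time change shows that $\Pr[\mathcal O]\to1$.

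For $t\ge t_1$, let $\nu_t=u_t\pi$ be the law of $X_t$ given $\mathcal O$. It evolves according to the chain. Each labeled particle sits at a point proposed to it during $[0,t]$, so $u_t\le2T^n$ for $t\le T$. By (5), the entropy $H(t)=\operatorname{Ent}u_t$ satisfies

$$H'(t)\le-\omega\mathcal J(u_t).\tag{16}$$

*The cores.* Fix $t\in[t_2,t_2+1]$ and any translate of the cells. We claim that every event $\mathcal G$ determined by $X\cap U$ satisfies

$$\nu_t(\mathcal G)\le e^\ell\mu(\mathcal G)^{1/2}+O(n^{-\infty}).\tag{17}$$

Call a cell marked if a marked proposal lands within distance $2r^*$ of it. W.o.p. at most $\log^2n$ cells are marked and no path crosses a margin. We intersect with these events and with $\mathcal O$, and use Lemma 9 to replace $X$ by $\tilde X$. Fix the set of marked cells, for which there are at most $e^\ell$ choices.

In the core of an unmarked cell, $\tilde X_t$ agrees with the birth and death process of that cell alone, with $v=\bar y$. On $\mathcal O$ the initial particles of that process have died by time $t_1$. Since $e^{-at}\le n^{-1/2}$, Lemmas 5 and 8 bound the squared $L^2(\mu_j)$ norm of its restricted law by $1+\ell/n$.

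In the core of a marked cell, $\tilde X_t$ is a subset of the proposals there. Summing over all admissible subsets gives a dominating measure with density at most $(\alpha T)^i$ on $i$-point sets. As in (9), its squared norm is at most $\exp(CT^2R^d)\le e^\ell$.

These bounds use independent randomness in different cells. The product of the dominating measures therefore has norm at most $e^\ell$ in $L^2(\bigotimes\mu_j)$. Cauchy–Schwarz and Lemma 6 prove (17).

*The margins.* By (17), (8) and Jensen's inequality, after enlarging $\ell$ the following bounds hold outside a set of $\nu_t$-measure $O(n^{-\infty})$:

$$\frac{d\nu_t^U}{d\mu^U}\le e^\ell,\qquad\big|N(X\cap U)-\alpha|U|\big|\le\ell\sqrt n,\qquad\big|\mu(N\,|\,X\cap U)-n\big|\le\ell\sqrt n.\tag{18}$$

Given such a value of $X\cap U$, there remain $k=\gamma n+O(\ell\sqrt n)$ particles in $D=F(X\cap U)\setminus U$.

This domain has room $W=(\omega-o(1))\gamma V$ for up to $\beta\gamma V$ particles. To see this, note that the margins consist of some number $m$ of cubes of side $g$. Arrange $m^{d-1}$ copies of each, with their centers, into a cubic torus, and apply the definition of $\omega$. Balls crossing the faces of the cubes affect only a fraction $O(1/g)$ of the volume.

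Since $\alpha<\beta$, we have $k\le\Lambda W$, so Lemmas 3 and 4 both apply in $D$. Lemma 4 gives $d\pi^U/d\mu^U\ge\mu(N=n\,|\,X\cap U)\ge e^{-\ell}$. The set where (18) fails contributes $o(1)$ to the marginal and conditional entropies, because $u_t\le2T^n$. Hence $H(\nu_t^U|\pi^U)\le\ell$.

The chain rule, Lemma 3 in $D$, and the variational description of entropy by $\Psi$ now give

$$H(t)\le\ell+C\sum_i\pi\big(\mathbf 1\{x_i\notin U\}\,\Psi(u_t,E_iu_t)\big).$$

Here $E_i$ refers to the whole torus, so only the indicator depends on $U$. Averaging over all translates of the cells yields

$$H(t)\le\ell+C\gamma\,\mathcal J(u_t).$$

With (16), this gives $H'\le-c(H-\ell)\log^3n$ on $[t_2,t_2+1]$ as long as $H\ge\ell$. Since $H(t_2)\le n^2$, we obtain $H(t_2+1)\le\ell+1$.

By (16) and Lemma 3, $H'\le-cH$ at all later times. A further time $C\sigma$ therefore makes $H=o(1)$. By Pinsker's inequality, the continuous-time chain is within $o(1)$ of $\pi$ after a total time $t^*=\log n/p+O(\sigma)$.

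*Discrete time.* In $m=\lceil2nt^*\rceil$ steps, $\mathcal M$ makes a Binomial$(m,1/2)$ number of attempts. This is the law of one of two independent Poisson$(m/2)$ variables given that their sum is $m$. By Stirling's formula, it is at most $C$ times the Poisson$(m/2)$ law.

Thus the law of $\mathcal M$ at step $m$ is the sum of a measure bounded by $C\pi$ and a measure of mass $o(1)$. By Lemma 1, $\mathcal M$ has spectral gap at least $\omega/(4n)$, and its spectrum is nonnegative. After $n\sigma$ further steps, the variation distance is $o(1)$. Since $p_n=p+O(n^{-1/2}\log n)$, this proves (3). ∎

## 9 Discussion and Conclusion

In the range of Theorem 2, the interaction affects the leading term of the mixing time only through the acceptance probability, a quantity that is routinely measured in simulations.

The factor two in the hypothesis of Theorem 3 has a specific role. Unmoved particles disappear at rate $p$, while local $L^2$ deviations decay at rate at least $b$ and contribute through their squares. The hypothesis ensures that $2b>p$. At higher densities local relaxation might be the slower mechanism, and we do not claim that (3) continues to hold there.

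The proof also uses a lower bound on the free volume of every configuration. It therefore cannot reach densities at which the exclusion balls can cover space, and it does not approach the freezing transition in two or three dimensions. We have not treated other boundary conditions or soft energy functions. It also remains open whether the error term in (3) can be reduced to $O(n)$.
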